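# When Convexity of the Maximum Hands-off Value Function Forces a Linear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear plant, the value function of maximum hands-off ($L^0$-optimal) control is a convex function of the initial state on a convex reachable set. We ask which nonlinear plants share this property. Consider a smooth control-affine plant of at most linear growth whose linearization at an equilibrium is controllable, with every controllability index at least three. For one input, this means that the order is at least three. We prove that if, for one fixed horizon, the property holds for every terminal state, then the plant is linear in the given coordinates. When the equilibrium is the only terminal state, any nonzero quadratic term makes the value function non-convex in every neighborhood of the equilibrium, for all sufficiently short horizons. Examples show that the number three is sharp, that the first result fails for a single terminal state, and that the second can fail for long horizons.

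*Keywords:* optimal control, sparsity, value function, convexity, nonlinear systems, controllability indices.

## 1 Introduction

Switching an actuator off saves fuel, wear and communication. *Maximum hands-off control* [1] pursues these savings by minimizing the $L^0$ norm of the input, that is, the time during which it is nonzero, subject to a magnitude bound and a prescribed terminal state.

The $L^0$ norm is not convex. Nevertheless, Ikeda and Nagahara [2] proved that the value function is continuous and strictly convex for a controllable single-input linear plant with a nonsingular state matrix. They later obtained convexity without the last condition [3], and convexity enters the stability proof for a related model predictive controller in [4]. For nonlinear plants, sparse control has been studied through $L^1$ relaxation [1], a nonsmooth maximum principle [5] and dynamic programming [6]. It is natural to ask how much of the convexity survives.

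Results for other costs suggest that it should survive at least locally. Under a controllable linearization, the set reachable with small $L^2$ energy is convex [7], and convexity of such sets persists under small nonlinear terms [8]. There are also exact criteria for a flow to map a ball onto a convex set [9], and for a parabolic equation to preserve the convexity of arbitrary data [10]. We know of no earlier converse to the theorems of [2, 3].

We show that sparse control behaves differently. Let the plant be smooth and control-affine, with at most linear growth. Suppose that its linearization at the origin, an equilibrium, is controllable with all indices at least three. We set the value function to $+\infty$ outside the reachable set and prove the following.

- For any one horizon, the value function is convex in the initial state for every terminal state if and only if the plant is linear (Theorem 1).
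- Let the terminal state be the origin, as in [2]. If the plant has a nonzero quadratic term, then for all short horizons the value function is non-convex arbitrarily near the origin (Theorem 2).
- Both statements fail for every list of indices that contains one or two (Theorem 3).

The idea is that the cost of a well-placed short pulse agrees with a linear function of its displacement up to third order in the pulse width. Nonlinear terms act at second order, with a sign that can be reversed. Convexity therefore imposes equations on the plant, and we solve them. A fixed point argument reduces an arbitrary horizon to short ones.

Section 2 fixes notation, and Section 3 states the control problem. Section 4 derives a support property from convexity, and Section 5 deduces linearity from it. Section 6 gives the examples, and Section 7 concludes. Two technical lemmas are proved in the appendices.

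## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mu$ for the Lebesgue measure. The exterior product $v_1\wedge\dots\wedge v_k$ of vectors in $\mathbb R^n$ is multilinear, and it vanishes exactly when the vectors are linearly dependent. A function with values in $[0,+\infty]$ is *convex* if its epigraph is convex. Equivalently, it is finite on a convex set and convex there.

For $T>0$, let $\mathcal U$ be the set of measurable $u:[0,T]\to[-1,1]^m$, and put
$$
\|u\|_0\triangleq\sum_{i=1}^m\mu\{t:u_i(t)\ne0\},\qquad
\|u\|_1\triangleq\sum_{i=1}^m\int_0^T|u_i(t)|\,dt .
$$
Then $\|u\|_1\le\|u\|_0$. The set $\mathcal U$ is sequentially compact in the weak\* topology of $L^\infty$, and $\|\cdot\|_1$ is lower semi-continuous in that topology.

Besides the minimum principle [11], we use two classical facts.

*Lyapunov's theorem* [11, Chapter 16]. Let $E\subset[0,T]$ be measurable, $h\in L^1(E;\mathbb R^d)$, and $w:E\to[0,1]$ measurable. Then $\int_Ehw=\int_{E'}h$ for some measurable $E'\subset E$.

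*Kakutani's theorem* [12]. A set-valued map $K$ from a closed Euclidean ball into itself, with closed graph and nonempty convex values, has a point with $w\in K(w)$.

## 3 Maximum Hands-off Control Problem

We consider the plant
$$
\dot x=f(x)+\sum_{i=1}^mg_i(x)u_i,\qquad x\in\mathbb R^n. \tag{1}
$$
Put $A\triangleq Df(0)$, $B_i\triangleq g_i(0)$ and $B\triangleq[B_1,\dots,B_m]$. We call the plant *linear* if $f(x)=Ax$ and $g_i(x)=B_i$ for all $x$ and $i$. The first assumption below is in force throughout.

**Assumption 1.** The fields $f,g_1,\dots,g_m$ are $C^\infty$, their norms are bounded by $C(1+\|x\|)$ for some $C$, and $f(0)=0$.

**Assumption 2.** The pair $(A,B)$ is controllable, and $\operatorname{rank}[B,AB,A^2B]=3m$.

Assumption 2 says that all $m$ controllability indices are at least three. For $m=1$, it says that $(A,B)$ is controllable and $n\ge3$.

Let $\mathcal U(\xi,\eta)$ be the set of $u\in\mathcal U$ that steer $x(0)=\xi$ to $x(T)=\eta$. The *reachable set* is $\mathcal R(\eta)\triangleq\{\xi:\mathcal U(\xi,\eta)\neq\emptyset\}$.

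**Problem 1 (Maximum hands-off control).** Given $\xi$ and $\eta$, minimize $\|u\|_0$ over $\mathcal U(\xi,\eta)$.

The value function and its $L^1$ counterpart are
$$
V(\xi,\eta)\triangleq\inf_{u\in\mathcal U(\xi,\eta)}\|u\|_0,\qquad
V_1(\xi,\eta)\triangleq\inf_{u\in\mathcal U(\xi,\eta)}\|u\|_1 .
$$
Both are $+\infty$ for $\xi\notin\mathcal R(\eta)$. We assume neither normality nor the existence of an $L^0$-optimal control.

We remove the drift by the standard variation of constants [13, Chapter 2]. Let $\varphi_t$ be the flow of $f$, and define
$$
G_i(t,z)\triangleq D\varphi_t(z)^{-1}g_i(\varphi_t(z)),\qquad M_i(t,z)\triangleq D_zG_i(t,z).
$$
A dot denotes $\partial_t$, and we omit $z$ when it is fixed. The variable $y(t)=\varphi_{-t}(x(t))$ satisfies
$$
\dot y=\sum_iG_i(t,y)u_i. \tag{2}
$$
Let $Y(u,z)$ be the value $y(0)$ of the solution with $y(T)=z$. Then $u\in\mathcal U(\xi,\varphi_T(z))$ if and only if $Y(u,z)=\xi$.

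By Gronwall's inequality for (1), the solutions of (2) that meet a given bounded set are uniformly bounded on $[0,T]$. The Arzelà–Ascoli theorem and uniqueness of solutions then give $Y(u^k,z^k)\to Y(u,z)$ whenever $u^k\to u$ weakly\* and $z^k\to z$.

For fixed $z$ we have $y(s)=z-\sum_j\int_s^TG_j(t)u_j(t)\,dt+O(\|u\|_1^2)$. Substitution in (2) gives, uniformly on $\mathcal U$,
$$
\begin{aligned}
z-Y(u,z)={}&\sum_i\int_0^TG_i(s)u_i(s)\,ds\\
&-\sum_{i,j}\iint_{s<t}M_i(s)G_j(t)u_i(s)u_j(t)\,ds\,dt+O(\|u\|_1^3).
\end{aligned}\tag{3}
$$

For a vector function $H(t,z)$, put $\mathcal DH\triangleq\dot H-(D_zH)f+(Df)H$. Differentiating $G_i(t+r,z)=D\varphi_r(z)^{-1}G_i(t,\varphi_r(z))$ at $r=0$ gives $\mathcal DG_i=0$. Differentiating this identity in $t$, and in $z$ along a constant vector $v$, we obtain
$$
\mathcal D\dot G_i=0,\qquad \mathcal D(M_iv)=M_i(Df)v-D^2f(v,G_i). \tag{4}
$$
It also gives $\partial_t^kG_i(0,\cdot)=\operatorname{ad}_f^kg_i$, where $\operatorname{ad}_fg=(Dg)f-(Df)g$.

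## 4 Support Property of Value Function

We first relate the two value functions. The statement on linear plants is known [2, 3]; we include its short proof for several inputs.

**Lemma 1.** *If $V(\cdot,\eta)$ is convex, then so is $V_1(\cdot,\eta)$. If the plant is linear, then $V=V_1$, and $V(\cdot,\eta)$ is convex for every $\eta$.*

*Proof.* Given $u\in\mathcal U$, divide $[0,T]$ into $k$ equal intervals. On each, replace every $u_i$ by a single pulse of height $\pm1$ with the same integral. The resulting controls $u^k$ converge weakly\* to $u$, and $\|u^k\|_0\le\|u\|_1$. Hence the epigraph of $V_1(\cdot,\eta)$ lies in the closure of that of $V(\cdot,\eta)$. It equals this closure, because it is closed by weak\* compactness and $V_1\le V$. This proves the first claim.

For a linear plant, $V_1(\cdot,\eta)$ is convex because the constraints and the cost are jointly convex in $(\xi,u)$. Apply Lyapunov's theorem with $h=(e^{-At}B_i,1)$, $w=|u_i|$ and $E=\{t:\pm u_i(t)>0\}$. This replaces $u$ by a control with components in $\{-1,0,1\}$ that has the same endpoints and the same $L^1$ norm. Thus $V=V_1$. ∎

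For $0<\tau\le T$, define
$$
\mathcal P(z,\tau)\triangleq\{p\in\mathbb R^n:|p^\top G_i(t,z)|\le1\text{ for all }i\text{ and }t\in[0,\tau]\}.
$$
We say that the *support property holds at $(z,\tau)$* if, for every $p\in\mathcal P(z,\tau)$,
$$
p^\top\bigl(z-Y(u,z)\bigr)\le\|u\|_0 \tag{5}
$$
whenever $u\in\mathcal U$ vanishes outside $[0,\tau]$ and $\|u\|_0$ is sufficiently small. This property does not depend on the choice of $T\ge\tau$. By (3), inequality (5) always holds up to a quadratic error. Convexity removes that error.

**Lemma 2.** *If $V(\cdot,\varphi_T(z))$ is convex on a ball centered at $z$, then the support property holds at $(z,T)$.*

*Proof.* Write $W=V(\cdot,\varphi_T(z))$ and fix $p\in\mathcal P(z,T)$. By (3), there is a constant $C$ such that
$$
p^\top(z-\xi)\le W(\xi)+CW(\xi)^2\quad\text{for all }\xi .
$$
If $\|u\|_0$ is small, then $\xi=Y(u,z)$ lies in the ball. Since $W(z)=0$, convexity gives $W(z+\theta(\xi-z))\le\theta\|u\|_0$ for $0<\theta<1$. Hence
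$$
\theta p^\top(z-\xi)\le\theta\|u\|_0+C\theta^2\|u\|_0^2 .
$$
Divide by $\theta$ and let $\theta\to0$. ∎

For large $T$, the set $\mathcal P(z,T)$ can be much smaller than $\mathcal P(z,\tau)$. The next lemma recovers all shorter horizons by varying the terminal state.

**Lemma 3.** *If $V(\cdot,\eta)$ is convex for every $\eta$, then the support property holds at every $(z,\tau)$ with $0<\tau\le T$.*

*Proof.* Fix $z$, $\tau$ and $p\in\mathcal P(z,\tau)$. We prove (5) with no smallness condition on $u$. By considering $\theta p$ and letting $\theta\uparrow1$, we may assume that
$$
|p^\top G_i(t,z)|<1\quad\text{for all } i\text{ and }t\in[0,\tau]. \tag{6}
$$

First, we choose a terminal state. For $\lambda\in[0,1]$ and $w\in\mathbb R^n$, put
$$
J_{\lambda,w}(u)\triangleq\|u\|_1+\lambda p^\top Y(u,w),
$$
and let $F(\lambda,w)$ be the set of points $Y(u,w)$ for which $u$ minimizes $J_{\lambda,w}$ on $\mathcal U$. Weak\* compactness, continuity of $Y$ and lower semi-continuity of $\|\cdot\|_1$ show that $F$ has nonempty values and closed graph. It is bounded on bounded sets, and $F(0,w)=\{w\}$. Its values are convex, because $F(\lambda,w)$ is the set of minimizers of
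$$
\xi\mapsto V_1(\xi,\varphi_T(w))+\lambda p^\top\xi,
$$
which is convex by Lemma 1.

Choose $R$ such that every solution of (2) with $y(0)=z$ satisfies $\|y(T)-z\|<R$. Let $\lambda:\mathbb R^n\to[0,1]$ be continuous, equal to $1$ for $\|w-z\|\le R$ and to $0$ for $\|w-z\|\ge2R$. Define
$$
K(w)\triangleq\{w+z-\xi:\xi\in F(\lambda(w),w)\}.
$$
Since $K(w)=\{z\}$ for $\|w-z\|\ge2R$, the range of $K$ is bounded. Kakutani's theorem, applied on a large ball, gives $w\in K(w)$, that is, $z\in F(\lambda(w),w)$. The choice of $R$ forces $\|w-z\|<R$, so $\lambda(w)=1$. We have found a minimizer $\bar u$ of $J_{1,w}$ whose trajectory $\bar y$ starts at $z$.

Next, we show that $\bar u=0$ on $[0,\tau]$. In reversed time, the minimization of $J_{1,w}$ has a free endpoint, so the minimum principle holds in normal form. Let
$$
\dot\pi=-\sum_i\bar u_iM_i(t,\bar y)^\top\pi,\qquad \pi(0)=p .
$$
For almost every $t$, the number $\bar u_i(t)$ minimizes $|v|-\pi(t)^\top G_i(t,\bar y(t))v$ over $|v|\le1$. It is therefore zero wherever $|\pi^\top G_i(t,\bar y)|<1$.

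Let $t_0$ be the largest time such that $\bar u=0$ almost everywhere on $[0,t_0]$. Then $\bar y(t_0)=z$ and $\pi(t_0)=p$. If $t_0<\tau$, then (6) and continuity give $\bar u=0$ slightly beyond $t_0$, a contradiction. Thus $\bar u=0$ on $[0,\tau]$, and $\bar y(\tau)=z$.

Finally, let $u\in\mathcal U$ vanish outside $[0,\tau]$. Then $u+\bar u\in\mathcal U$ and $Y(u+\bar u,w)=Y(u,z)$. Minimality of $\bar u$ gives
$$
\|\bar u\|_1+p^\top z\le\|u\|_1+\|\bar u\|_1+p^\top Y(u,z),
$$
which implies (5). ∎

We now turn inequality (5) into equations. The argument uses the symmetry $u\mapsto-u$, a familiar device in local controllability [14].

**Lemma 4.** *Suppose that the support property holds at $(z,\tau)$. Let $p\in\mathcal P(z,\tau)$ and $q_i(t)\triangleq p^\top G_i(t)$.*

*(a) If $0<s<\tau$ and $|q_i(s)|=1$, then $p^\top M_i(s)G_i(s)=0$.*

*(b) If $0\le s<t\le\tau$, $(s,t)\ne(0,\tau)$ and $|q_i(s)|=|q_j(t)|=1$, then $p^\top M_i(s)G_j(t)=0$.*

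*Proof.* Multiply (3) by $p^\top$ and write the result as $L(u)-Q(u)+O(\|u\|_1^3)$, with $L$ linear and $Q$ quadratic. Replacing $(p,u)$ by $(-p,-u)$ preserves $L$ and changes the sign of $Q$. Applying (5) to both pairs gives
$$
|Q(u)|\le\|u\|_0-L(u)+O(\|u\|_0^3). \tag{7}
$$

By a pulse of width $h$ at $s$ in channel $i$, we mean that $u_i=q_i(s)=\pm1$ on a subinterval of $[0,\tau]$ of length $h$ containing $s$. Such a pulse contributes $O(h^2)$ to $\|u\|_0-L(u)$. If $0<s<\tau$, then $s$ is an interior extremum of $q_i$, so $\dot q_i(s)=0$ and the contribution is $O(h^3)$.

For (a), use one pulse. Then $Q(u)=\frac12h^2p^\top M_i(s)G_i(s)+O(h^3)$, while the right side of (7) is $O(h^3)$.

For (b), use a pulse at $s$ in channel $i$ and a pulse at $t$ in channel $j$. At least one of these times is interior. Give that pulse width $h$ and the other width $h^{3/2}$. The right side of (7) is again $O(h^3)$. By (a),
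$$
Q(u)=\pm h^{5/2}p^\top M_i(s)G_j(t)+O(h^3).
$$
In both cases the claim follows as $h\to0$. ∎

## 5 Convexity of Value Function and Linearity of Plant

Call $z$ *regular* if the vectors $\operatorname{ad}_f^kg_i(z)$ with $k\le n-1$ span $\mathbb R^n$, and the $3m$ vectors with $k\le2$ are linearly independent. Regular points form an open set. Since $\operatorname{ad}_f^kg_i(0)=(-A)^kB_i$, Assumption 2 says that the origin is regular.

At a regular point there are enough vectors $p$ to eliminate them from Lemma 4.

**Lemma 5.** *Let $z_0$ be regular. There are a neighborhood $\mathcal N$ of $z_0$ and $\tau_0>0$, both independent of $T$, with the following property. If $z\in\mathcal N$, $\tau\le\tau_0$, and the support property holds at $(z,\tau)$, then at $z$*
$$
M_i(s)G_i(s)\wedge\dot G_i(s)=0, \tag{8}
$$
$$
M_i(s)G_j(\tau)\wedge\dot G_i(s)\wedge\bigl(G_i(s)+\epsilon G_j(\tau)\bigr)=0, \tag{9}
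$$
$$
M_i(0)G_j(t)\wedge\dot G_j(t)\wedge\bigl(G_i(0)+G_j(t)\bigr)=0 \tag{10}
$$
*for all $i,j$, $s\in(0,\tau/4)$ and $t\in(3\tau/4,\tau)$. Here $\epsilon=1$ if $j=i$, and $\epsilon$ takes both values $\pm1$ if $j\ne i$.*

*Proof.* See Appendix A. ∎

These equations exclude all quadratic terms.

**Lemma 6.** *Let $z_0$ be regular and $\tau_0>0$. Suppose that (8)–(10) hold, in the ranges stated in Lemma 5, for every $\tau\in(0,\tau_0]$ at every point $z=\varphi_r(z_0)$ with $|r|$ sufficiently small. Then $D^2f(z_0)=0$ and $Dg_i(z_0)=0$ for all $i$.*

*Proof.* See Appendix B. ∎

We can now prove the main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix any $T>0$. Then $V(\cdot,\eta)$ is convex for every $\eta\in\mathbb R^n$ if and only if the plant is linear.*

*Proof.* Linearity implies convexity by Lemma 1.

Conversely, assume convexity. Let $\Omega$ be the connected component of the set of regular points that contains the origin. Lemmas 3, 5 and 6 give $D^2f=0$ and $Dg_i=0$ on the open set $\Omega$. Hence $f(x)=Ax$ and $g_i(x)=B_i$ on $\Omega$.

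It follows that $\operatorname{ad}_f^kg_i=(-A)^kB_i$ on $\Omega$, and by continuity on $\overline\Omega$. Thus $\overline\Omega$ is a connected set of regular points, so $\overline\Omega=\Omega$. Being nonempty, open and closed, $\Omega$ equals $\mathbb R^n$. ∎

In particular, the strict convexity theorem of [2] has a converse.

**Corollary 1.** *Let $m=1$, suppose Assumptions 1 and 2 hold, and fix $T>0$. The following are equivalent.*

*(a) For every $\eta$, the set $\mathcal R(\eta)$ is convex and $V(\cdot,\eta)$ is strictly convex on it.*

*(b) The plant is linear and $A$ is nonsingular.*

*Proof.* Under (b), $V(\cdot,0)=V_1(\cdot,0)$ is strictly convex on $\mathcal R(0)$ by [2, Section 5]. Since $V(\xi,\eta)=V(\xi-e^{-AT}\eta,0)$, we obtain (a).

Under (a), the plant is linear by Theorem 1. Suppose that $A$ is singular. By controllability, there is $p$ with $p^\top A=0$ and $p^\top B=1$, and then $V(\xi,0)\ge|p^\top\xi|$. Put $\xi_1=\int_0^Te^{-At}B\,dt$. For $\theta\in[0,1]$, the control $u\equiv-\theta$ steers $\theta\xi_1$ to the origin. Therefore $V(\theta\xi_1,0)=V_1(\theta\xi_1,0)=\theta T$, which contradicts strict convexity. ∎

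The next theorem uses only the origin as terminal state.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and that $D^2f(0)\ne0$ or $Dg_i(0)\ne0$ for some $i$. Then there is $T_0>0$ such that, for every $T\in(0,T_0)$, the function $V(\cdot,0)$ is not convex on any ball centered at the origin.*

*Proof.* Otherwise there are horizons $T_k\downarrow0$ for each of which $V(\cdot,0)$ is convex on some such ball. By Lemmas 2 and 5, equations (8)–(10) hold at $z=0$ with $\tau=T_k$ for all large $k$.

At $z=0$ we have $G_i(t)=e^{-At}B_i$, and (4) becomes
$$
\dot M_iv=M_iAv-AM_iv-D^2f(0)(v,e^{-At}B_i).
$$
Thus $G_i$ and $M_i$ are real analytic on $\mathbb R$, even if the plant is only smooth. Consequently (8) and (10) hold for all $s$ and $t$, and (9) holds for all $s$ when $\tau=T_k$. For fixed $s$, the left side of (9) is analytic in $\tau$ and has zeros accumulating at $0$, so it vanishes identically.

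Since $\varphi_r(0)=0$, Lemma 6 applies at the origin. It gives $D^2f(0)=0$ and $Dg_i(0)=0$ for all $i$, a contradiction. ∎

## 6 Examples

The examples in this section show that the restrictions in Theorems 1 and 2 are needed.

### 6.1 Controllability indices

**Theorem 3.** *Let $\kappa_1,\dots,\kappa_m$ be positive integers with $\min_i\kappa_i\le2$. There is a plant satisfying Assumption 1 whose linearization is controllable with these indices, such that $Dg_i(0)\ne0$ for some $i$ and $V(\cdot,\eta)$ is convex for all $\eta$ and all $T>0$.*

*Proof.* For order one, put $\Phi(x)=x+(1-\cos x)/4$ and consider
$$
\dot x=\frac{\Phi(x)+u}{\Phi'(x)} .
$$
Here $g'(0)=-1/4$, and $\zeta=\Phi(x)$ satisfies $\dot\zeta=\zeta+u$. With $d=\Phi(\xi)-e^{-T}\Phi(\eta)$, the endpoint condition is $\int_0^Te^{-t}u\,dt=-d$. An initial pulse is optimal, so
$$
V(\xi,\eta)=-\log(1-|d|)
$$
on the interval $\{\xi:|d|\le1-e^{-T}\}$. Where $d\ne0$, the second derivative in $\xi$ is at least $(\Phi'^2-|\Phi''|)/(1-|d|)>0$. At $d=0$, the first derivative jumps upward. Hence $V(\cdot,\eta)$ is convex.

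For order two, consider the bilinear plant
$$
\dot x_1=x_2+\tfrac12x_2u,\qquad\dot x_2=u .
$$
In the coordinates $(x_1-x_2^2/4,\,x_2)$ it is a double integrator, so $V=V_1$. The endpoint conditions are $\int_0^Tu\,dt=d_0$ and $\int_0^T(T/2-t)u\,dt=d_1$, where
$$
d_0=\eta_2-\xi_2,\qquad d_1=\eta_1-\xi_1+\frac{\xi_2^2-\eta_2^2}{4}-\frac T2(\xi_2+\eta_2).
$$
If $\|u\|_1=\alpha\in[|d_0|,T]$, the positive and negative parts of $u$ have masses $(\alpha\pm d_0)/2$. Placing them at opposite ends of $[0,T]$ gives the extreme values
$$
d_1=\pm\Bigl(\frac{\alpha T}2-\frac{\alpha^2+d_0^2}4\Bigr).
$$
Convex combinations give all intermediate values at no greater cost. Therefore
$$
V(\xi,\eta)=\max\Bigl\{|d_0|,\;T-\sqrt{T^2-H(\xi)}\Bigr\},\qquad H\triangleq d_0^2+4|d_1|,
$$
on $\mathcal R(\eta)=\{H\le T^2\}$. The functions $d_0^2\pm4d_1$ of $\xi$ have quadratic parts $2\xi_2^2$ and $0$. Hence their maximum $H$ is convex, and so is $V(\cdot,\eta)$.

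For a general list, take one of these two plants together with decoupled integrator chains of the remaining lengths. The value function is the sum of the value functions of the blocks. ∎

### 6.2 A single terminal state

The phrase "for every $\eta$" in Theorem 1 cannot be replaced by "for $\eta=0$".

Fix $T>0$ and a controllable single-input pair $(A,B)$ of any order. Let $W$ be the value function of the linear plant with terminal state $0$. For a positive integer $k$, put $\Phi(x)=(1+\|x\|^{2k})x$ and consider
$$
\dot x=D\Phi(x)^{-1}\bigl(A\Phi(x)+Bu\bigr).
$$
Since $D\Phi(x)\succeq(1+\|x\|^{2k})I$, this plant satisfies Assumption 1 and its input field is not constant. Its linearization is $(A,B)$, and $V(\cdot,0)=W\circ\Phi$. We show that this function is convex for large $k$.

For $0\le\alpha\le T$, the set $\mathcal R_\alpha=\{W\le\alpha\}$ contains $(\alpha/T)\mathcal R_T$ and lies in a ball of radius $O(\alpha)$. Also, $\mathcal R_T$ is a neighborhood of $0$, and $\mathcal R_\alpha=\mathcal R_T$ for $\alpha\ge T$. Hence there is $c\in(0,1]$ such that every $\mathcal R_\alpha$ that contains a point $\zeta$ also contains the closed ball of radius $c\|\zeta\|$ about $0$.

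For $\ell>0$, the finite convex function $W_\ell(\zeta)=\min_{\zeta'}\{W(\zeta')+\ell\|\zeta-\zeta'\|\}$ has sublevel sets with the same property. Indeed, these are unions of sums of a set $\mathcal R_\alpha$ and a ball about $0$. Thus every subgradient $p$ of $W_\ell$ at $\Phi(x)$ satisfies $p^\top x\ge c\|p\|\|x\|$.

Let $x\ne0$, so that $p\neq0$. For a unit vector $v$, put $\gamma=x^\top v/\|x\|$. Then
$$
D^2(p^\top\Phi)(x)(v,v)\ge2k\|x\|^{2k-1}\|p\|\bigl(c+(2k-2)c\gamma^2-2|\gamma|\bigr),
$$
which is positive if $(2k-2)c^2>1$. It follows that $W_\ell\circ\Phi$ has a local affine minorant touching it at $x$. At $x=0$, the zero function is such a minorant.

A continuous function with such minorants everywhere is convex. Otherwise its excess over some chord would have a first positive maximum point, and the minorant would force the excess to be constant near that point. Finally, $W$ is lower semi-continuous, so $W\circ\Phi=\sup_\ell W_\ell\circ\Phi$ is convex.

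### 6.3 A long horizon

Theorem 2 can fail for large $T$. Let $(A,B)$ be a controllable single-input pair of any order, with all eigenvalues of $A$ in the open right half-plane. Consider
$$
\dot x=Ax+\bigl(B+\tfrac12Ax\bigr)u,
$$
for which $Dg(0)=A/2\ne0$. The substitution $d\sigma=(1+u/2)\,dt$, $v=u/(1+u/2)$ preserves the $L^1$ cost and gives $dx/d\sigma=Ax+Bv$ with $v\in[-2,2/3]$. Hence $V(\cdot,0)\ge W_\infty$, where
$$
W_\infty(\xi)\triangleq\min\Bigl\{\int_0^\infty|v|\,d\sigma:\int_0^\infty e^{-A\sigma}Bv\,d\sigma=-\xi,\ -2\le v\le\tfrac23\Bigr\}.
$$
The minimum is attained by weak\* compactness. The function $W_\infty$ is convex and finite near $0$, so it has bounded subgradients on a ball about $0$.

Let $\xi$ lie in this ball, and let $p$ be a subgradient at $\xi$. An optimal $v$ minimizes $|v|+p^\top e^{-A\sigma}Bv$ for almost every $\sigma$. The function $p^\top e^{-A\sigma}B$ is analytic and tends to zero, uniformly for bounded $p$. Thus $v\in\{-2,0,2/3\}$ almost everywhere, and $v=0$ after a time $T_1$ independent of $\xi$.

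The corresponding $u$ takes values in $\{-1,0,1\}$ and steers $\xi$ to the origin by time $2T_1$. For every $T\ge2T_1$, therefore, $V(\cdot,0)=W_\infty$ on the ball, and it is convex there.

## 7 Conclusion

Under Assumptions 1 and 2, convexity of the maximum hands-off value function for all terminal states characterizes linear plants, and one horizon suffices. For the origin as terminal state and short horizons, any quadratic term destroys convexity, even locally. Arguments that rely on this convexity therefore do not carry over to nonlinear plants by linearization alone. We have not classified the plants with a convex value function when some index is one or two, nor determined whether convexity of the sublevel sets alone forces linearity.

## Appendix A. Proof of Lemma 5

### A.1 Approximation of quadratics

For $p\in\mathbb R^n$, define $\rho^p:[0,1]\to\mathbb R^m$ by $\rho_k^p(\sigma)=p^\top G_k(\tau\sigma,z)$. Let $\Pi$ be the space of $m$-tuples of polynomials of degree at most two. We write $\|\cdot\|_{C^2}$ for the largest supremum on $[0,1]$ of the absolute values of the components and their first two derivatives.

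For $z$ in a small neighborhood $\mathcal N$ of $z_0$, the vectors $\partial_t^lG_k(0,z)$, $l\le2$, have a uniformly bounded dual family $e_{k,l}(z)$. For $r\in\Pi$, put
$$
p(r)=\sum_{k=1}^m\sum_{l=0}^2\tau^{-l}r_k^{(l)}(0)\,e_{k,l}(z).
$$
The second-order Taylor polynomial of $\rho^{p(r)}$ at $0$ is $r$. The Taylor remainder of $\sigma\mapsto G_k(\tau\sigma,z)$ is $O(\tau^3)$ in $C^2$, while $\|p(r)\|\le C\tau^{-2}\|r\|_{C^2}$ for $\tau\le1$. Hence
$$
\|\rho^{p(r)}-r\|_{C^2}\le C'\tau\|r\|_{C^2}.
$$

Let $a\in[0,1/4]$ and $\Lambda\rho\triangleq(\rho(a),\rho'(a),\rho(1))$. The restriction of $\Lambda$ to $\Pi$ is an isomorphism onto $\mathbb R^{3m}$, with inverse bounded uniformly in $a$. The linear map $r\mapsto\Lambda\rho^{p(r)}$ differs from it by $O(\tau)$, so it too is invertible for small $\tau$. Thus every $r\in\Pi$ admits a vector $p$ with
$$
\Lambda\rho^p=\Lambda r,\qquad\|\rho^p-r\|_{C^2}\le C''\tau\|r\|_{C^2}, \tag{11}
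$$
uniformly in $a$ and $z\in\mathcal N$.

### A.2 Proof of (8)–(10)

Put $a=s/\tau$ and $q_k=p^\top G_k$. We use three choices of $r$, with all unlisted components equal to zero.

1. For (8): $r_i=1-(\sigma-a)^2$.
2. For (9) with $j=i$: $r_i=1-2(\sigma-a)^2/(1-a)^2$.
3. For (9) with $j\ne i$: $r_i=1-(\sigma-a)^2$ and $r_j=-\epsilon\sigma$.

Let $\mathcal A$ be the affine space of vectors $p$ with $q_i(s)=1$ and $\dot q_i(s)=0$. In cases 2 and 3, require also $q_j(\tau)=-\epsilon$. By (11), there is $\tau_0>0$, uniform in $a$ and $z$, such that for $\tau\le\tau_0$ the relatively open set
$$
\mathcal A_0=\{p\in\mathcal A:\|\rho^p-r\|_{C^2}<1/2\}
$$
is nonempty.

We claim that $\mathcal A_0\subset\mathcal P(z,\tau)$. For $p\in\mathcal A_0$, the function $\rho^p_i$ is concave, has its maximum $1$ at $a$, and is at least $-1$ at both endpoints. In case 3, $\rho_j^p$ is monotone, with $|\rho_j^p(0)|<1/2$ and $\rho_j^p(1)=-\epsilon$. All other components are bounded by $1/2$ in absolute value. This proves the claim.

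Let $v=M_i(s)G_i(s)$ in case 1, and $v=M_i(s)G_j(\tau)$ otherwise. By Lemma 4, $p^\top v=0$ on $\mathcal A_0$, hence on $\mathcal A$, and hence on the linear span of $\mathcal A$.

In case 1, this span is the orthogonal complement of $\dot G_i(s)$. In cases 2 and 3, it is the orthogonal complement of $\{\dot G_i(s),\,G_i(s)+\epsilon G_j(\tau)\}$. Indeed, in each case $\mathcal A$ is the nonempty level set $q_i(s)=1$ in the stated subspace. This proves (8) and (9).

For (10), repeat the construction with $\sigma$ replaced by $1-\sigma$ in $\Lambda$ and $r$, with $a=1-t/\tau$ and $\epsilon=1$, and with $i$ and $j$ interchanged. The affine space is now given by $q_j(t)=1$, $\dot q_j(t)=0$ and $q_i(0)=-1$. Lemma 4(b), applied to the times $0$ and $t$, gives (10) in the same way. ∎

## Appendix B. Proof of Lemma 6

Unless indicated otherwise, all quantities are evaluated at $z_0$. Fix $i$, and put $b=G_i(0)$ and $c=\dot G_i(0)$. After decreasing $\tau_0$, the following facts hold for all $i$ and $j$.

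- **(I1)** For every $\delta>0$, the vectors $G_k(t)$, $1\le k\le m$, $0<t<\delta$, span $\mathbb R^n$.
- **(I2)** For $0<t<\tau_0$, both $\{b,c,G_j(t)\}$ and $\{c,\dot G_j(t),b+G_j(t)\}$ are linearly independent.
- **(I3)** For distinct $s,t\in(0,\tau_0)$, the vectors $\dot G_i(s)$ and $\dot G_j(t)$ are linearly independent.

The span in (I1) contains all derivatives at $t=0$, so (I1) follows from regularity. For $j\ne i$, the independence in (I2) and (I3) holds at time zero and persists by continuity. For $j=i$, put $\omega=b\wedge c\wedge\ddot G_i(0)\ne0$. The exterior products of the two triples in (I2) are $\frac12t^2\omega+O(t^3)$ and $2t\omega+O(t^2)$. Finally, $\dot G_i(s)\wedge\dot G_i(t)/(t-s)\to c\wedge\ddot G_i(0)\ne0$ as $s,t\to0$.

### B.1 The equations at $s=0$

Let $N$ be any $n\times n$ matrix such that
$$
Nb\wedge c=0,\qquad NG_j(t)\wedge c\wedge\bigl(b+\epsilon G_j(t)\bigr)=0 \tag{12}
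$$
for all $t\in(0,\tau_0)$ and all $j,\epsilon$ as in (9). We show that the range of $N$ lies in $\mathbb Rc$.

If $j\ne i$, then $NG_j(t)$ lies in both planes $\operatorname{span}\{c,b\pm G_j(t)\}$. By (I2), their intersection is $\mathbb Rc$.

If $j=i$, the vectors $b+G_i(t)$ and $c$ are independent on $[0,\tau_0)$. Hence
$$
NG_i(t)=\lambda(t)\bigl(b+G_i(t)\bigr)+\nu(t)c \tag{13}
$$
with $\lambda$ and $\nu$ smooth on $[0,\tau_0)$. The first equation in (12) gives $\lambda(0)=0$. Equation (13) and its derivative at $0$ show that $N$ leaves $E=\operatorname{span}\{b,c\}$ invariant.

For $t>0$, the class of $G_i(t)$ in $\mathbb R^n/E$ is nonzero by (I2). By (13), it is an eigenvector of the map induced by $N$, with eigenvalue $\lambda(t)$. The continuous function $\lambda$ therefore takes finitely many values, so $\lambda\equiv0$.

Thus $NG_j(t)\in\mathbb Rc$ for all $j$ and $t$, and (I1) proves the assertion.

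### B.2 The equations at small $s$

By Section B.1, the solutions of (12) are exactly the matrices $c\theta^\top$, $\theta\in\mathbb R^n$. Since the space of matrices is finite-dimensional, a finite set $\Theta\subset(0,\tau_0)$ of values of $t$ already yields the same solutions.

Let $\mathcal L(s,z)$ be the space of matrices $N$ that satisfy (8) and (9) at $z$, with $N$ in place of $M_i(s)$ and with $\tau$ ranging over $\Theta$. This is a finite linear system whose coefficients are continuous in $(s,z)$, and $\dim\mathcal L(0,z_0)=n$. Rank is lower semi-continuous, so $\dim\mathcal L(s,z)\le n$ near $(0,z_0)$.

On the other hand, $\mathcal L(s,z)$ contains the $n$-dimensional space of matrices $\dot G_i(s,z)\theta^\top$. The two spaces therefore coincide. By hypothesis, $M_i(s,z)\in\mathcal L(s,z)$ when $0<s<\frac14\min\Theta$ and $z=\varphi_r(z_0)$ with $|r|$ small. Hence
$$
M_i(s,z)=\dot G_i(s,z)\,\theta_i(s,z)^\top,\qquad\theta_i\triangleq\frac{M_i^\top\dot G_i}{\|\dot G_i\|^2}, \tag{14}
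$$
for small $s>0$ and small $|r|$. By continuity, (14) also holds at $s=0$.

### B.3 Vanishing of the quadratic terms

By (14), $M_i(0)G_j(t)$ is a multiple of $c$. Equation (10) holds for every $t\in(0,\tau_0)$, since each such $t$ lies in $(3\tau/4,\tau)$ for some $\tau\le\tau_0$. Together with (I2), it forces this multiple to be zero. Then (I1) gives
$$
Dg_i(z_0)=M_i(0)=0 .
$$

The operator $\mathcal D$ differentiates only in time and along the flow of $f$, so it can be applied to (14) at $(s,z_0)$ for small $s>0$. Since $\mathcal D\dot G_i=0$, the product rule shows that $\mathcal D(M_iv)$ is a multiple of $\dot G_i(s)$. So is $M_i(Df)v$, by (14). The second identity in (4) now gives
$$
D^2f(z_0)\bigl(v,G_i(s)\bigr)\in\mathbb R\,\dot G_i(s)
$$
for all $v$, all $i$ and all small $s>0$. Since $D^2f(z_0)$ is symmetric,
$$
D^2f(z_0)\bigl(G_j(t),G_i(s)\bigr)\in\mathbb R\,\dot G_i(s)\cap\mathbb R\,\dot G_j(t).
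$$
By (I3), the left side vanishes for distinct small $s,t>0$, and by continuity also for $s=t$. Finally, (I1) yields $D^2f(z_0)=0$. ∎
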